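\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}
\usepackage{natbib}

\newcommand{\ee}{\mathbb E}
\newcommand{\one}[1]{\mathbf 1\{#1\}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\id}{\mathrm{id}}
\newcommand{\bpsi}{\boldsymbol\psi}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\numberwithin{theorem}{section}
\allowdisplaybreaks

\title{Can Competing Buyers Reveal for the Best Possible Deal?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study single-good auctions in which buyers with independent, bounded values first disclose verifiable facts about those values to a revenue-maximizing seller. Buyer surplus can never exceed the maximum social welfare minus the seller's optimal revenue without disclosure. With one buyer, suitable signals attain this benchmark, but earlier results suggested that competition puts it out of reach. We show that, for any number of i.i.d.\ buyers with an atomless prior, \emph{every} level of buyer surplus below the benchmark arises in a pure-strategy equilibrium that is efficient with probability one. The messages are finite sets rather than intervals. For i.i.d.\ buyers with a finitely supported prior, precommitted signals attain the benchmark exactly if the seller breaks ties in the buyers' favor. For non-identical atomless priors, we give an exact variational formula for the supremum of equilibrium buyer surplus, and we prove that neither mixed strategies nor commitment to independent signals can raise it. Finally, we find that the worst-case fraction of the benchmark available to $n$ such buyers is $(1-o(1))/n$.
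\end{abstract}

\section{Introduction}\label{secIntro}

A seller who runs a revenue-maximizing auction throws surplus away. She may keep the good although somebody wants it, and she may sell it to the wrong buyer. She does so because she cannot tell a low-value buyer from a high-value buyer posing as one. Buyers who could prove facts about their values might remove the reason for this waste. But each proof also helps the seller to set prices, and it changes the terms on which the other buyers compete.

There is an obvious limit to what the buyers can gain. The seller can always ignore what she hears and earn her original optimal revenue $R^*$, and total surplus is at most the efficient welfare $W^*$. So buyer surplus is at most the \emph{benchmark} $B:=W^*-R^*$. With one buyer, \citet{BBM} show that a suitable signal attains $B$. This paper asks,
\begin{quote}
\emph{``How much of the benchmark can competing buyers obtain, when each controls only the evidence about their own value?''}
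\end{quote}

\citet*{HKT} introduced this setting by extending the disclosure game of \citet*{ALV} to auctions. Their findings are discouraging. For two buyers with independent uniform values on $[0,1]$, where $B=1/4$ and silence gives the buyers $1/6$, they report that
\begin{itemize}
\item the disclosure strategy that is best for one buyer is harmful when both use it,
\item every efficient equilibrium with interval messages leaves the buyers nothing, and
\item the best equilibrium they could find gives $11/64$, which they conjecture to be optimal among partitional equilibria.
\end{itemize}
They also give a discrete i.i.d.\ prior for which efficiency conflicts with buyer welfare in pure strategies. They attribute these failures to the basic forces of competition.

In Section~\ref{secIID} we show that, for symmetric buyers, the obstacles are interval messages and atoms, and that competition itself does no harm. For any number of i.i.d.\ buyers, any atomless prior on $[0,1]$, and any $u\in[0,B)$, there is a pure-strategy equilibrium that is efficient with probability one and gives the buyers exactly $u$ (Theorem~\ref{thmIID}). No regularity is needed. Thus the efficient edge of the surplus triangle of \citet{BBM}, except possibly its endpoint, survives in auctions, with no intermediary and no commitment. For finitely supported i.i.d.\ priors, buyers who can commit to randomized signals attain the endpoint as well, given favorable tie-breaking (Theorem~\ref{thmDiscrete}). The previous guarantee was a constant fraction of $B$, for regular priors, using an intermediary who sees all the values \citep{ABMW}.

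In Section~\ref{secGeneral} we allow the atomless priors to differ. We prove an exact formula for the supremum of equilibrium buyer surplus, as an optimization over one monotone function per buyer (Theorem~\ref{thmFormula}). The same formula gives the supremum when buyers mix or commit to independent signals. This answers a question of \citet{HKT}: mixing does not raise the supremum for atomless priors, although a three-type example shows that it can when there are atoms. For smooth regular priors on $[0,1]$, we also determine exactly when the supremum is $B$ (Proposition~\ref{proIff}).

Finally, in Section~\ref{secWorst} we measure the cost of asymmetry. Any $n$ buyers with atomless priors can approach a $1/(1+\sqrt n)^2$ fraction of the benchmark, and no fraction above $1/n$ can be guaranteed (Theorem~\ref{thmWorst}).

\subsection{Related work}

The closest work on signalling to an auctioneer is by \citet*{ABMW}. Their intermediary commits to a public signal about the whole profile of discrete values. They show that, with two non-identical buyers, it may be unable to get more than half of $B$. For i.i.d.\ buyers they attain $B$ when there are two possible values, and their main technical result is a constant-factor approximation for regular priors. Theorem~\ref{thmDiscrete} replaces that constant by $1$, removes regularity, and uses a separate signal for each buyer. \citet*{STZ} study buyers who choose their signalling schemes strategically.

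Our constructions build on the one-buyer theory. \citet*{BHW} study segmentation for a monopolist who sells different qualities. They characterize the feasible inverse hazard rates by a majorization constraint, and show that it is optimal to give each value the same virtual value in every segment. Our admissibility condition is their constraint written in terms of virtual values. Our Splitting Lemma is a discrete form of their construction, proved by the greedy method of \citet{BBM}. \citet*{DLTZ} obtain a related decomposition for a seller with a random cost. What we add is the analysis of competing buyers, and an exact implementation of prescribed virtual values by a partition.

\citet{HS} show that the benchmark is unattainable for a multi-product seller who screens a single buyer. An auctioneer also screens, so one might expect the same conclusion. The difference is that the efficient allocation of an auction depends only on the \emph{ranking} of the buyers, which any common increasing transformation of values preserves.

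For a single sender, \citet*{AKZ} prove that equilibria with verifiable disclosure approximate the payoffs from information design. They also note that interval messages do not suffice in monopoly pricing. Their approximation perturbs the posteriors, which in an auction can reorder the buyers and destroy exact efficiency. \citet{KM} attain the one-buyer benchmark with a deterministic signal whose posteriors have countable support. Their buyers do not compete for supply.

\section{Model}\label{secModel}

A seller has one good, which she values at zero. There are $n$ buyers with independent values $v_i\sim F_i$ on $[0,1]$. We write $v^*:=\max_i v_i$. Following \citet{HKT}, the \emph{disclosure game} has two stages:
\begin{enumerate}
\item The buyers simultaneously send public messages. Buyer $i$ may send any closed set $M\subseteq[0,1]$ that contains $v_i$.\footnote{Closedness only ensures that $\max M$ exists. If all sets are allowed, use $\sup M$ in Lemma~\ref{lemEquilibrium} and let beliefs be supported on the closure of $M$.}
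\item The seller updates her beliefs and runs a mechanism that maximizes expected revenue, subject to Bayesian incentive compatibility and interim individual rationality.
\end{enumerate}
We study perfect Bayesian equilibria in measurable strategies. The \emph{buyer surplus} is the expected sum of the buyers' utilities, and $\OPT$ denotes its supremum over pure-strategy equilibria. An outcome is \emph{efficient} if, with probability one, a buyer of value $v^*$ gets the good.

We also consider \emph{signalling schemes}. Here each buyer commits to sending a random signal that depends only on their own value and private randomness, and the seller responds optimally. Every equilibrium, pure or mixed, induces a signalling scheme. In any scheme the values remain independent given the signals.

Let $W^*:=\ee[v^*]$, let $R^*$ be the optimal revenue under the priors, and let $B:=W^*-R^*$. The optimal auction for the priors is truthful under any beliefs, so no scheme has buyer surplus above $B$.

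\subsection{Virtual values and schedules}

A \emph{schedule} is a nondecreasing function $\psi:[0,1]\to[0,1]$ with $\psi(v)\le v$ for all $v$. It is \emph{admissible} for $F$ if
\begin{equation}\label{eqTail}
\ee_{v\sim F}\big[(\psi(v)-t)\one{v\ge t}\big]\ge0\qquad\text{for all }t\in[0,1].
\end{equation}
Think of $\psi(v)$ as the virtual value that type $v$ would like to present to the seller. Condition~\eqref{eqTail} says that these virtual values account for at least the revenue of each posted price. Any schedule that lies above an admissible one is admissible. We write $\id$ for the identity schedule, which corresponds to full disclosure.

Let $\phi_F$ be the positive part of the ironed virtual value of $F$. That is, $\phi_F(v)$ is the left derivative at $F([v,1])$ of the least nondecreasing concave function lying above the points $\big(F([t,1]),\,tF([t,1])\big)$, with a suitable monotone extension on a null set. We use the following standard facts; see \citet{Myerson}, \citet{Elkind} for finite supports, and \citet{MS} for general distributions.

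\begin{lemma}[Myerson's theorem]\label{lemMyerson}
Let the values $v_i\sim F_i$ be independent, and write $\phi_i:=\phi_{F_i}(v_i)$.
\begin{enumerate}
\item[(a)] The function $\phi_{F_i}$ is an admissible schedule for $F_i$.
\item[(b)] A mechanism with allocation probabilities $q_i$ earns at most $\ee[\sum_i q_i\phi_i]$, and the optimal revenue is $\ee[\max_i\phi_i]$. So, almost surely, an optimal mechanism sells only to a buyer of highest $\phi_i$, and it sells whenever $\max_i\phi_i>0$. One optimal mechanism, \emph{Myerson's auction}, sells to the lowest-indexed such buyer when the maximum is positive. It offers each buyer a price that depends only on the other bids.
\item[(c)] If $F$ has support $s_1<\dots<s_m$, its \emph{virtual values} are $s_m$ at $s_m$ and
\begin{equation}\label{eqVV}
s_k-(s_{k+1}-s_k)\,\frac{F(\{s_{k+1},\dots,s_m\})}{F(\{s_k\})}\qquad\text{at $s_k$, for $k<m$.}
\end{equation}
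If these are nonnegative and nondecreasing, they equal $\phi_F$. When this holds for every buyer, any deterministic monotone allocation rule earns exactly $\ee[\sum_i q_i\phi_i]$ by charging the winner the least winning value in their support.
\end{enumerate}
\end{lemma}

Given a profile of schedules $\bpsi=(\psi_1,\dots,\psi_n)$, the \emph{winner} $w$ is a buyer of highest $\psi_i(v_i)$, with ties broken first by higher value and then by lower index. Define
\[
U(\bpsi):=\ee\big[v_w-\psi_w(v_w)\big].
\]

\subsection{Partitional equilibria}

An equilibrium is \emph{partitional} if each buyer has a partition of $[0,1]$ and sends the part that contains their value. The next observation is the skeptical-belief argument of \citet{ALV} and \citet{HKT}.

\begin{lemma}\label{lemEquilibrium}
Any profile of measurable partitions of $[0,1]$ into finite sets forms an equilibrium, with any choice of optimal mechanisms on the equilibrium path.
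\end{lemma}
\begin{proof}
If a buyer sends a message $M$ that is not a part of their partition, the seller believes that their value is $\max M$ and runs Myerson's auction. That buyer can then win only at the price $\max M$, which gives no positive utility. Each type belongs to exactly one part, so every available deviation is of this kind.
\end{proof}

\section{Disclosure with i.i.d.\ buyers}\label{secIID}

In this section we prove our first main result.

\begin{theorem}\label{thmIID}
Suppose that $n\ge1$ buyers have i.i.d.\ values from an atomless distribution $F$ on $[0,1]$. For every $u\in[0,B)$ there is a symmetric partitional equilibrium, in which all messages sent are finite sets, that is efficient, has buyer surplus $u$, and has revenue $W^*-u$. This holds whichever optimal mechanisms the seller chooses on the equilibrium path. In particular, $\OPT=B$.
\end{theorem}

The idea is to disclose in such a way that a type's virtual value does not depend on the message it sends. If all buyers present the same increasing virtual value function, the seller ranks them by value. If that function is close to $\phi_F$, she earns little more than she did before.

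\subsection{Example: two uniform [0, 1] buyers}\label{subExample}

Here $W^*=2/3$, $R^*=5/12$ and $\phi_F(v)=(2v-1)^+$. Suppose for the moment that the buyers can commit. Buyer $i$ draws $\xi_i$ uniformly from $[0,1]$ and announces the lower bound
\[
a_i:=\min\{v_i,\tfrac12\}\sqrt{\xi_i}.
\]
Given $a_i$, the posterior density is proportional to $1/v^2$ on $[a_i,\frac12]$ and to $4$ on $[\frac12,1]$. Its virtual value is $0$ on the first interval and $2v-1$ on the second, whatever $a_i$ is. So it is optimal for the seller to sell to the higher bidder, at the larger of the other bid and the winner's own lower bound. This is efficient and earns $\ee[(2v^*-1)^+]=5/12$. The buyers get $1/4=B$.

This scheme is not an equilibrium, since buyers would announce the lowest bound they could. Section~\ref{subPartition} removes the need for commitment and gives every surplus below $1/4$. In particular, $11/64$ is not optimal. (Appendix~\ref{appInterval} shows that it is not optimal among interval partitions either.)

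\subsection{Randomized signals for discrete priors}

The example extends to all discrete priors, regular or not.

\begin{lemma}[Splitting Lemma]\label{lemSplit}
Let $F$ have $K$ support points, and let $\psi$ be admissible for $F$. There is a random signal with at most $K$ realizations such that, in every posterior, each support point $v$ has virtual value $\psi(v)$.
\end{lemma}
\begin{proof}
Let $\mu$ be a nonzero finite measure with finite support such that
\begin{equation}\label{eqDiscreteTail}
\sum_{v\ge t}\mu(v)(\psi(v)-t)\ge0\qquad\text{for every $t$ in the support of $\mu$.}
\end{equation}
Initially $\mu=F$. At the largest support point, \eqref{eqDiscreteTail} forces $\psi(t)=t$. List the support points in increasing order as $s_1<\dots<s_m$, stopping at the first one with $\psi(s_m)=s_m$. Define a positive measure $\nu$ on these points by $\nu(s_m):=1$ and
\[
\nu(s_k):=\frac{s_{k+1}-s_k}{s_k-\psi(s_k)}\,N_{k+1}\quad(k<m),\qquad\text{where }N_k:=\sum_{j\ge k}\nu(s_j).
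\]
By \eqref{eqVV}, the normalization of $\nu$ has virtual values $\psi$. Moreover, $\nu(s_k)\psi(s_k)=s_kN_k-s_{k+1}N_{k+1}$ for $k<m$. Telescoping gives $\sum_{v\ge t}\nu(v)(\psi(v)-t)=0$ for every $t$ in the support of $\mu$; for $t>s_m$ the sum is empty.

Subtract from $\mu$ the largest multiple of $\nu$ that leaves a nonnegative measure. The remainder has smaller support and still satisfies \eqref{eqDiscreteTail}. After at most $K$ steps, $F$ is a sum of such multiples. The signal names the summand from which the value was drawn.
\end{proof}

\begin{theorem}\label{thmDiscrete}
Suppose that the values are i.i.d.\ with $K$ support points. There is a signalling scheme with at most $K$ signals per buyer, and an optimal auction after each profile of signals, such that the outcome is efficient, the revenue is $R^*$, and the buyer surplus is $B$. For each $\gamma\in(0,1]$, there is such a scheme with buyer surplus $(1-\gamma)B$ under every choice of optimal auctions.
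\end{theorem}
\begin{proof}
Apply Lemma~\ref{lemSplit} to every buyer with $\psi=(1-\gamma)\phi_F+\gamma\,\id$, where $\gamma\in[0,1]$. Selling to a buyer of highest value is monotone and maximizes $\psi$. By Lemma~\ref{lemMyerson} it is optimal after every profile of signals, and it earns $\ee[\psi(v^*)]=(1-\gamma)R^*+\gamma W^*$. If $\gamma>0$, then $\psi$ is strictly increasing, so every optimal auction has welfare $W^*$.
\end{proof}

Commitment matters here. For the three-point i.i.d.\ prior of \citet[Section 4.3]{HKT}, no pure-strategy equilibrium improves on silence.

\subsection{From signals to partitions}\label{subPartition}

In a partitional equilibrium, a type cannot divide its probability among several messages. We therefore use a continuum of finite messages, and control the posterior weights through the rates at which the messages sweep through different parts of $[0,1]$.

Call a schedule $\psi$ \emph{strict} for $F$ if it is strictly increasing and there are $t_0\in(0,1)$ and $\kappa>0$ such that
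\begin{itemize}
\item $\psi(v)<v$ for $0<v<t_0$, and $\psi(v)=v$ for $v\ge t_0$, and
\item $\ee[(\psi(v)-t)\one{v\ge t}]\ge\kappa$ for all $t\in[0,t_0]$.
\end{itemize}

\begin{lemma}[Realization Lemma]\label{lemRealize}
Let $F$ be atomless, and let $\psi$ be strict for $F$. There is a measurable partition of $[0,1]$ into finite sets such that, with probability one, the posterior given the part containing the value has virtual value $\psi(v)$ at each point $v$ of that part.
\end{lemma}
\begin{proof}
Let $I_0:=[t_0,1]$ and $m:=F(I_0)>0$. Cut $[0,t_0)$ into intervals $I_k=[t_k,t_{k-1})$, for $k=1,\dots,K$, each with probability strictly between $0$ and $\kappa$. If $[0,t_0)$ is null, take $K=0$.

Messages will be labelled by $\ell\in(0,m)$. For $k=0,\dots,K$ in turn, we construct a number $\tau_k\in(0,m]$, a strictly increasing function $x_k:(0,\tau_k)\to I_k\setminus\{t_k\}$, and a measurable weight $g_k:(0,\tau_k)\to(0,\infty)$. We set $g_k:=0$ on $[\tau_k,m)$. Let $N_k(\ell):=\sum_{j\le k}g_j(\ell)$, and let $y_k(\ell)$ be the least of those points $x_0(\ell),\dots,x_k(\ell)$ that are defined. We maintain two properties:
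\begin{enumerate}
\item[(P1)] The function $x_k$ maps the measure $g_k(\ell)\,d\ell$ to the restriction of $F$ to $I_k$.
\item[(P2)] For every $\ell\in(0,m)$, we have $\sum_{j\le k}g_j(\ell)\psi(x_j(\ell))=N_k(\ell)y_k(\ell)$.
\end{enumerate}
To start, let $\tau_0:=m$, $g_0:=1$, and $x_0(\ell):=\min\{v:F([t_0,v])\ge\ell\}$. Property (P2) holds because $\psi=\id$ on $I_0$.

Now let $k\ge1$, and abbreviate $N:=N_{k-1}$, $y:=y_{k-1}$ and $t:=t_{k-1}$. Then $N\ge1$, $N$ is integrable, and $y>t$. By (P1) and (P2) for the earlier steps,
\begin{equation}\label{eqSupply}
\int_0^m N(\ell)\,(y(\ell)-t)\,d\ell=\ee\big[(\psi(v)-t)\one{v\ge t}\big]\ge\kappa .
\end{equation}
Let $\rho$ be the atomless measure $(v-\psi(v))\,dF(v)$ on $I_k$. Its total mass $\bar\rho$ satisfies $0<\bar\rho\le F(I_k)<\kappa$. For $0<\sigma<\bar\rho$, let
\[
X(\sigma):=\min\{v:\rho([t_k,v])\ge\sigma\}.
\]
On this range $X$ is strictly increasing, takes values in $(t_k,t)$, and maps Lebesgue measure to $\rho$. Put $X:=t_k$ for $\sigma\le0$ and $X:=t$ for $\sigma\ge\bar\rho$. By Lemma~\ref{lemODE} in the appendix, there is a strictly increasing, absolutely continuous function $s$ on $[0,m]$ with
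\[
s(\ell)=\int_0^\ell N(a)\big(y(a)-X(s(a))\big)\,da .
\]
Since $X\le t$, inequality~\eqref{eqSupply} gives $s(m)\ge\kappa>\bar\rho$. So there is a unique $\tau_k\in(0,m)$ with $s(\tau_k)=\bar\rho$. For $\ell<\tau_k$, define
\begin{equation}\label{eqWeight}
x_k(\ell):=X(s(\ell)),\qquad g_k(\ell):=\frac{N(\ell)\,\big(y(\ell)-x_k(\ell)\big)}{x_k(\ell)-\psi(x_k(\ell))}.
\end{equation}
The numerator of $g_k$ equals $s'$ almost everywhere. The function $s$ maps $s'(\ell)\,d\ell$ on $(0,\tau_k)$ to Lebesgue measure on $(0,\bar\rho)$, so $x_k$ maps it to $\rho$. Dividing both measures by $v-\psi(v)$ gives (P1). For $\ell<\tau_k$, equation~\eqref{eqWeight} rearranges to $g_k\psi(x_k)=(N+g_k)x_k-Ny$, which gives (P2). For $\ell\ge\tau_k$, neither side of (P2) changes. This completes the construction.

Let $M_\ell:=\{x_k(\ell):\tau_k>\ell\}$. These sets are disjoint, since each $x_k$ is injective and the intervals $I_k$ are disjoint. By (P1) they cover all but a null set of types, and we make the remaining types singletons. Also by (P1), the pair $(\ell,k)$ determined by $v\sim F$ has density $g_k(\ell)$. So the posterior given $M_\ell$ puts weight proportional to $g_k(\ell)$ on $x_k(\ell)$.

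The top point $x_0(\ell)$ has virtual value $x_0(\ell)=\psi(x_0(\ell))$. For $k\ge1$, the next point above $x_k(\ell)$ is $y_{k-1}(\ell)$, and the total weight above it is $N_{k-1}(\ell)$. By \eqref{eqVV} and \eqref{eqWeight}, its virtual value is $\psi(x_k(\ell))$.
\end{proof}

\begin{proposition}\label{proImplement}
For each $i$, let $F_i$ be atomless and let $\psi_i$ be strict for $F_i$. There is a partitional equilibrium with finite messages in which the good almost surely goes to the buyer of highest $\psi_i(v_i)$, the revenue is $\ee[\max_i\psi_i(v_i)]$, and the buyer surplus is $U(\bpsi)$. This holds for every choice of optimal mechanisms on the equilibrium path.
\end{proposition}
\begin{proof}
Use the partitions from Lemma~\ref{lemRealize}, which form an equilibrium by Lemma~\ref{lemEquilibrium}. The numbers $\psi_i(v_i)$ are almost surely positive and distinct, so Lemma~\ref{lemMyerson} determines the allocation and the revenue.
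\end{proof}

Strictness costs almost nothing.

\begin{lemma}\label{lemStrict}
Let $F$ be atomless, let $\psi$ be admissible for $F$, and let $\gamma\in(0,1)$. Then $\chi:=(1-\gamma)\psi+\gamma\,\id$ is the $F$-almost sure limit of a sequence of strict schedules.
\end{lemma}
\begin{proof}
Let $b$ be the largest point of the support of $F$. For $t_0\in(0,b)$, let $\kappa:=\frac\gamma2\,\ee[(v-t_0)^+]\in(0,1)$. Let $\chi'$ equal $(1-\kappa)\chi$ on $[0,t_0)$ and $\id$ on $[t_0,1]$. This schedule is strictly increasing, lies strictly below $\id$ on $(0,t_0)$, and is at least $\chi-\kappa$. For $t\le t_0$, admissibility of $\psi$ gives
\[
\ee[(\chi'(v)-t)\one{v\ge t}]\ge\gamma\,\ee[(v-t)^+]-\kappa\ge\kappa .
\]
So $\chi'$ is strict. As $t_0\uparrow b$, we have $\kappa\to0$ and $\chi'\to\chi$ on $[0,b)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thmIID}]
Full disclosure gives $u=0$, so let $0<u<B$. Choose $\gamma\in(0,1)$ with $(1-\gamma)B>u$, and let $\chi:=(1-\gamma)\phi_F+\gamma\,\id$. Since $R^*=\ee[\phi_F(v^*)]$, we have $W^*-\ee[\chi(v^*)]=(1-\gamma)B$. By Lemma~\ref{lemStrict} and bounded convergence, some strict schedule $\chi'$ has $u':=W^*-\ee[\chi'(v^*)]>u$. The schedule
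\[
\psi:=\frac u{u'}\,\chi'+\Big(1-\frac u{u'}\Big)\id
\]
is also strict, and $\ee[\psi(v^*)]=W^*-u$. Apply Proposition~\ref{proImplement} with the same schedule $\psi$ and the same partition for every buyer. Since $\psi$ is strictly increasing, the outcome is efficient.
\end{proof}

The same proof works when the seller has $k$ identical goods and each buyer wants one. More generally, it works when the sets of buyers she can serve are the independent sets of a matroid. The seller then maximizes the total virtual value of the set she serves. By the greedy algorithm, the set $S^*$ of largest total value also maximizes $\sum_{i\in S}\psi(v_i)$ for every common schedule $\psi$, and it is almost surely the only maximizer if $\psi$ is strictly increasing. One simply replaces $\psi(v^*)$ by $\sum_{i\in S^*}\psi(v_i)$ throughout.

\section{General priors}\label{secGeneral}

When priors differ, matching the buyers' virtual values may require raising some of them substantially, and this benefits the seller. Our second main result says that the choice of schedules captures this tradeoff exactly.

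\begin{theorem}\label{thmFormula}
For any atomless priors $F_1,\dots,F_n$ on $[0,1]$,
\[
\OPT=\sup\big\{U(\bpsi):\psi_i\text{ is admissible for $F_i$ for every $i$}\big\}.
\]
Moreover, no signalling scheme, and hence no mixed-strategy equilibrium, has buyer surplus greater than $\OPT$.
\end{theorem}

\begin{proof}
\textbf{Lower bound.} Let $\bpsi$ be admissible, let $\gamma\in(0,1)$, and put $\chi_i:=(1-\gamma)\psi_i+\gamma\,\id$. Write $r_i:=v_i-\psi_i(v_i)$, and let $w$ and $w'$ be the winners under $\bpsi$ and $\boldsymbol\chi$. Then
\[
\psi_{w'}(v_{w'})+\gamma r_{w'}\ge\psi_w(v_w)+\gamma r_w\qquad\text{and}\qquad\psi_{w'}(v_{w'})\le\psi_w(v_w),
\]
so $r_{w'}\ge r_w$. Hence $U(\boldsymbol\chi)=(1-\gamma)\ee[r_{w'}]\ge(1-\gamma)U(\bpsi)$.

Approximate each $\chi_i$ by strict schedules, using Lemma~\ref{lemStrict}. The numbers $\chi_i(v_i)$ are almost surely distinct, so almost surely the winner along this sequence is eventually $w'$. By bounded convergence, the values of $U$ tend to $U(\boldsymbol\chi)$. Proposition~\ref{proImplement} now gives $\OPT\ge(1-\gamma)U(\bpsi)$. Let $\gamma\to0$.

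\textbf{Upper bound.} Fix any signalling scheme. Let $G_i$ be the random posterior for buyer $i$, and let $\Phi_i:=\phi_{G_i}(v_i)$. The pairs $(v_i,\Phi_i)$ are independent across buyers. Applying Lemma~\ref{lemMyerson}(a) to each posterior and averaging gives
\begin{equation}\label{eqPosterior}
0\le\Phi_i\le v_i,\qquad\ee[(\Phi_i-t)\one{v_i\ge t}]\ge0\quad\text{for all }t.
\end{equation}
Let $V$ be the highest value among the buyers of highest $\Phi_i$. By Lemma~\ref{lemMyerson}(b), the buyer surplus is at most $\ee[V]-\ee[\max_i\Phi_i]$.

We now rearrange $\Phi_i$ to be increasing in $v_i$. Let $Q_i$ be the left-continuous quantile function of $\Phi_i$, with $Q_i(0):=0$, and let $\psi_i(v):=Q_i(F_i([0,v]))$. Since $F_i$ is atomless, $\psi_i(v_i)$ has the same distribution as $\Phi_i$. Since $\Phi_i\le v_i$, we have $\psi_i(v)\le v$. For every $t$ and every upward-closed set $A$,
\begin{equation}\label{eqCoupling}
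\Pr[v_i\ge t,\ \psi_i(v_i)\in A]=\min\{\Pr[v_i\ge t],\Pr[\Phi_i\in A]\}\ge\Pr[v_i\ge t,\ \Phi_i\in A],
\end{equation}
because the two events on the left are nested. Integrating over the sets $A=(c,\infty)$, for $c\ge0$, shows that $\ee[\psi_i(v_i)\one{v_i\ge t}]\ge\ee[\Phi_i\one{v_i\ge t}]$. By \eqref{eqPosterior}, $\psi_i$ is admissible.

Replace $\Phi_i$ by $\psi_i(v_i)$, one buyer at a time. This does not change $\ee[\max_i\Phi_i]$. We claim that it does not decrease $\ee[V]$. This is clear for $n=1$. Otherwise, fix the other buyers' pairs, let $c:=\max_{j\ne i}\Phi_j$, and let $y$ be the highest value among the other buyers who attain $c$. Then
\[
V=y\,\one{\Phi_i\le c}+\int_0^y\one{v_i\ge t,\ \Phi_i>c}\,dt+\int_y^1\one{v_i\ge t,\ \Phi_i\ge c}\,dt .
\]
The expectation of the first term is unchanged, and by \eqref{eqCoupling} those of the other two do not decrease. After all the replacements, $\ee[V]-\ee[\max_i\Phi_i]$ has become $U(\bpsi)$. So the scheme has buyer surplus at most $U(\bpsi)$.
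\end{proof}

\subsection{When is the benchmark reachable?}

For smooth regular priors, the formula shows that the symmetry in Theorem~\ref{thmIID} is needed wherever virtual values are positive.

\begin{proposition}\label{proIff}
Let $n\ge2$. Suppose that each $F_i$ has a continuous positive density $f_i$ on $[0,1]$, and that $v-F_i([v,1])/f_i(v)$ is strictly increasing. Then $\OPT=B$ if and only if $\phi_{F_1}=\dots=\phi_{F_n}$.
\end{proposition}

The proof is in Appendix~\ref{appIff}.

\subsection{Mixed strategies and atoms}

By Theorem~\ref{thmFormula}, mixing cannot raise the supremum of buyer surplus for atomless priors. With atoms it can, even for one buyer. Up to scaling, let the value be $1$, $2$ or $3$, with probabilities $\frac2{12}$, $\frac3{12}$ and $\frac7{12}$. For each nonempty set of types, the only optimal price is the highest value in the set. So every pure-strategy equilibrium leaves the buyer nothing.

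Now let type $1$ send $\{1,3\}$, let type $2$ send $\{2,3\}$, and let type $3$ send these messages with probabilities $\frac17$ and $\frac67$. After either message, the seller is indifferent between its two points as prices. Let her choose between $1$ and $3$ by a fair coin after $\{1,3\}$, and charge $2$ after $\{2,3\}$. Type $3$ then gets expected utility $1$ from both messages. With the off-path beliefs of Lemma~\ref{lemEquilibrium}, this is an equilibrium with buyer surplus $\frac7{12}$.

\section{The cost of asymmetry}\label{secWorst}

Finally, we ask how much of the benchmark can be guaranteed when the priors are unrelated.

\begin{theorem}\label{thmWorst}
For any atomless priors $F_1,\dots,F_n$ on $[0,1]$,
\[
\OPT\ge\frac{B}{(1+\sqrt n)^2}.
\]
For every $n$ and $\varepsilon>0$, there are atomless priors with $B>0$ and $\OPT\le(\frac1n+\varepsilon)B$.
\end{theorem}

The guarantee needs only a one-parameter family of schedules. For a \emph{floor} $z\in[0,1]$, let
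\[
\psi_i^z(v):=\max\{\phi_{F_i}(v),\min\{v,z\}\}.
\]
A floor lets the highest-value buyer win whenever no virtual value exceeds $z$. Roughly, each buyer who might block this outcome calls for one floor, and the buyers must choose their floor before learning who the blocker is. The proof splits each prior at a quantile, in the spirit of the analysis of bilateral trade by \citet*{DMSW}.

\begin{proof}[Proof of the guarantee]
Each $\psi_i^z$ is admissible, so $U(\bpsi^z)\le\OPT$ by Theorem~\ref{thmFormula}. Let $\Phi:=\max_i\phi_{F_i}(v_i)$. Let $\Phi_{-j}$ and $v^*_{-j}$ be the maxima over buyers other than $j$, taken to be $0$ if there are none. Let $J$ be the winner of Myerson's auction, defined when $\Phi>0$, and let $C:=\ee[(v_J-\Phi)\one{\Phi>0}]$ be the buyer surplus of that auction. Then
\begin{equation}\label{eqDecompose}
B=\ee[v^*-\Phi]=\ee[v^*\one{\Phi=0}]+C+\sum_j\ee\big[(v^*_{-j}-v_j)^+\one{J=j}\big].
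\end{equation}
Under the floor $0$, the winner has value $v^*$ when $\Phi=0$, and value at least $v_J$ otherwise. Therefore
\begin{equation}\label{eqZeroFloor}
\ee[v^*\one{\Phi=0}]+C\le\OPT .
\end{equation}
Under the floor $z$, if $\Phi\le z<v^*$, then a buyer of value $v^*$ wins with virtual value $z$. Define $K_j(z):=\ee[(v^*_{-j}-z)^+\one{\Phi_{-j}\le z}]$. Since $v_j\le z$ implies $\phi_{F_j}(v_j)\le z$, independence gives
\begin{equation}\label{eqFloor}
\Pr[v_j\le z]\,K_j(z)\le\OPT\qquad\text{for all $j$ and $z$.}
\end{equation}

Fix $\lambda\in(0,1)$. Choose $m_j$ with $\Pr[v_j\le m_j]=\lambda$, and let $z_j:=\max\{v_j,m_j\}$. We have
\[
(v^*_{-j}-v_j)^+\le(v^*_{-j}-z_j)^++(m_j-v_j)^+,
\]
and we bound the two terms separately on the event $J=j$.

On this event $\Phi_{-j}\le v_j\le z_j$. Since $z_j$ is independent of the other values, the first term contributes at most $\ee[K_j(z_j)]$. By \eqref{eqFloor}, this is at most $\OPT/\lambda$.

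For the second term, fix the other values, so that Myerson's auction offers buyer $j$ some price $p$. Then
\[
\ee[(m_j-v_j)^+\one{v_j\ge p}]\le\lambda(m_j-p)^+\le\frac\lambda{1-\lambda}\,\ee[(v_j-p)^+].
\]
The last expectation is buyer $j$'s utility. So the second terms contribute at most $\frac\lambda{1-\lambda}C$ in total.

Substituting into \eqref{eqDecompose} and using \eqref{eqZeroFloor},
\[
B\le\Big(\frac1{1-\lambda}+\frac n\lambda\Big)\OPT .
\]
Take $\lambda=\sqrt n/(1+\sqrt n)$.
\end{proof}

For the matching example, we use $n-1$ blockers who matter at very different scales. See Appendix~\ref{appWorst}. The bound of $1/n$ applies to every signalling scheme in our sense, but not to an intermediary whose signal depends on several values at once.

\section{Conclusion}\label{secConclusion}

Can competing buyers reveal for the best possible deal? If their values are i.i.d.\ and atomless, they can come arbitrarily close to it while keeping the auction efficient. If their priors differ, the best they can do is the value of an explicit variational problem, and it may be only a $1/n$ fraction of the benchmark.

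These results concern the best equilibria. Silence and full disclosure remain equilibria, and we have not addressed how buyers would coordinate on a better one. Our equilibria also need rich evidence: a buyer proves that their value lies in a scattered finite set, chosen from a continuum of such sets. The optimal use of interval messages remains open, even for two uniform buyers.

Two further questions concern asymmetric buyers. We have determined the worst-case ratio only to first order in $n$, and its exact value is unknown already for $n=2$. Also, although the constraints in Theorem~\ref{thmFormula} are linear, the objective couples the buyers, and we do not know how efficiently it can be optimized.

\appendix
\section*{Appendix}

\section{The integral equation in Lemma~\ref{lemRealize}}

The function $X$ may jump, so we include a proof of existence. It uses Tonelli's method of delayed approximations.

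\begin{lemma}\label{lemODE}
Let $0\le t<1$. Let $N:(0,m)\to(0,\infty)$ be integrable, let $y:(0,m)\to(t,1]$ be measurable, and let $X:\mathbb R\to[0,t]$ be nondecreasing. There is a strictly increasing, absolutely continuous function $s$ on $[0,m]$ with $s(\ell)=\int_0^\ell N(a)\big(y(a)-X(s(a))\big)\,da$.
\end{lemma}
\begin{proof}
For each integer $j\ge1$, set $s_j(\ell):=0$ for $\ell\le0$, and
\[
s_j(\ell):=\int_0^\ell N(a)\big(y(a)-X(s_j(a-1/j))\big)\,da\qquad\text{for }0<\ell\le m .
\]
This defines $s_j$ on successive intervals of length $1/j$. For $0\le\ell<\ell'\le m$,
\[
0<\int_\ell^{\ell'}N(a)(y(a)-t)\,da\le s_j(\ell')-s_j(\ell)\le\int_\ell^{\ell'}N(a)\,da .
\]
By the Arzel\`a--Ascoli theorem, a subsequence converges uniformly to a function $s$ that obeys the same bounds. So $s$ is strictly increasing and absolutely continuous. Since $X$ has countably many discontinuities, it is continuous at $s(a)$ for all but countably many $a$. For those $a$, we have $X(s_j(a-1/j))\to X(s(a))$ along the subsequence. Dominated convergence gives the equation.
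\end{proof}

\section{Proof of Proposition~\ref{proIff}}\label{appIff}

If the functions $\phi_{F_i}$ coincide, use them as the schedules. The winner then has value $v^*$, so $U=B$, and Theorem~\ref{thmFormula} gives $\OPT=B$.

For the converse, let $p_i\in(0,1)$ be buyer $i$'s monopoly price. Then $\phi_{F_i}$ is continuous, vanishes on $[0,p_i]$, and increases strictly to $1$ on $[p_i,1]$. Let $q_i(v)$ be the probability that buyer $i$ wins Myerson's auction with value $v$. It vanishes below $p_i$. It is strictly increasing on $(p_i,1)$, because $n\ge2$.

For an admissible profile $\bpsi$, let $T_i(t):=\ee[(\psi_i(v_i)-t)\one{v_i\ge t}]\ge0$. Buyer $i$'s expected payment in Myerson's auction is $\int t\Pr[v_i\ge t]\,dq_i(t)$. Therefore
\begin{equation}\label{eqTight}
\ee\big[\max_i\psi_i(v_i)\big]\ge\sum_i\ee[q_i(v_i)\psi_i(v_i)]=R^*+\sum_i\int T_i(t)\,dq_i(t)\ge R^* .
\end{equation}

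Suppose that $\OPT=B$, and take a sequence of admissible profiles along which $U\to B$. By \eqref{eqTight}, along this sequence $\ee[\max_i\psi_i(v_i)]\to R^*$ and $\ee[v_w]\to W^*$. The values are almost surely distinct, so the highest-value buyer wins with probability tending to $1$.

By Helly's selection theorem, a subsequence converges pointwise to an admissible profile $\bpsi$. This limit has $\ee[\max_i\psi_i(v_i)]=R^*$, and almost surely the highest-value buyer maximizes $\psi_i(v_i)$. Since all densities are positive on $[0,1]$, it follows that $\psi_i(v)\ge\psi_j(v')$ for $i\ne j$ and almost all pairs $v>v'$. By monotonicity, all the $\psi_i$ agree almost everywhere.

Equality holds in \eqref{eqTight}, and $T_i$ is continuous, so $T_i=0$ on $[p_i,1]$. Differentiating gives $\psi_i(t)=t-F_i([t,1])/f_i(t)=\phi_{F_i}(t)$ for almost every $t\in[p_i,1]$. As $\psi_i$ is nonnegative and nondecreasing, it also vanishes on $[0,p_i)$. So $\psi_i=\phi_{F_i}$ almost everywhere, and the continuous functions $\phi_{F_i}$ are all equal. \qed

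\section{The example for Theorem~\ref{thmWorst}}\label{appWorst}

We may assume that $n\ge2$. We use values in $[0,3]$, which can be rescaled. Fix $\delta\in(0,1)$, and let $c_k:=1-\delta^k$, so that $c_0=0$.

Each buyer has a \emph{base value}. For $1\le k<n$, buyer $k$'s base value is $c_k$ with probability $1-\delta$, and $0$ otherwise. Buyer $n$'s base value is $1$ or $2$, with equal probability. Each true value is the base value plus independent noise, uniform on $[0,\eta]$, where $0<\eta<1-\delta$.

Let $Z$ be the largest base value among the first $n-1$ buyers. Then $\Pr[Z\le c_k]=\delta^{n-1-k}$ for $0\le k<n$. Consequently,
\begin{gather}
(1-y)\Pr[Z\le y]\le\delta^{n-1}\qquad\text{for all }y\ge0,\label{eqEqual}\\
\ee[1-Z]=\delta^{n-1}\big(1+(n-1)(1-\delta)\big).\notag
\end{gather}

\textbf{The benchmark.} Without noise, $\phi_{F_k}$ equals the value for $k<n$, while $\phi_{F_n}(1)=0$ and $\phi_{F_n}(2)=2$. So the benchmark is $\frac12\ee[1-Z]$. Adding noise does not decrease $W^*$. It increases $R^*$ by at most $\eta$: even if the seller were told the noise, each virtual value would rise by at most $\eta$. Hence
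\[
B\ge\tfrac12\delta^{n-1}\big(1+(n-1)(1-\delta)\big)-\eta .
\]

\textbf{The buyer surplus.} Let $\bpsi$ be admissible, and let $r_i:=v_i-\psi_i(v_i)\ge0$. Applying \eqref{eqTail} with $t$ equal to buyer $i$'s higher base value gives
\[
\ee[r_i\one{v_i\ge t}]\le\ee[(v_i-t)^+]\le\eta .
\]
For $k<n$, a buyer with base value $0$ has $r_k\le\eta$, so $\ee[r_k]\le2\eta$. Thus all winners other than buyer $n$ with base value $1$ contribute at most $2n\eta$ to $U(\bpsi)$.

Now fix $v_n\in[1,1+\eta]$, and let $y:=\psi_n(v_n)$. If buyer $n$ wins, then $\psi_k(v_k)\le y$ for all $k<n$. So either $Z\le y+\sqrt\eta$, or $r_k>\sqrt\eta$ for some $k<n$. By Markov's inequality, the latter has probability at most $2n\sqrt\eta$. Using \eqref{eqEqual}, the conditional contribution of this type is at most
\[
(1+\eta-y)\big(\Pr[Z\le y+\sqrt\eta\,]+2n\sqrt\eta\big)\le\delta^{n-1}+(4n+2)\sqrt\eta .
\]
Buyer $n$ has base value $1$ with probability $\frac12$. By Theorem~\ref{thmFormula},
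\[
\OPT\le\tfrac12\delta^{n-1}+(4n+1)\sqrt\eta .
\]
Letting $\eta\to0$ and then $\delta\to0$, the resulting upper bound on $\OPT/B$ tends to $1/n$. \qed

\section{Interval messages for two uniform buyers}\label{appInterval}

In the equilibrium with surplus $11/64$ from \citet{HKT}, buyer $1$ uses the partition $\{[0,\frac12],(\frac12,1]\}$ and buyer $2$ is silent. Split the first part at $\frac14$. A buyer known to be uniform on an interval with top $h$ has virtual value $2v-h$. So the allocation and the positive virtual values change only for $v_1\in[\frac18,\frac14]$.

These types previously never won. They now have virtual value $y=2v_1-\frac14$, with unconditional density $\frac12$ on $[0,\frac14]$. Such a type wins with probability $(1+y)/2$, and its value exceeds its virtual value by $(\frac14-y)/2$. It displaces buyer $2$ when the latter has virtual value $y'\in[0,y]$. This virtual value has density $\frac12$, and buyer $2$'s value exceeds it by $(1-y')/2$. The net change in buyer surplus is therefore
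\[
\int_0^{1/4}\frac12\left[\frac{(\frac14-y)(1+y)}4-\int_0^y\frac{1-y'}4\,dy'\right]dy=\frac1{1536}>0 .
\]

\end{document}
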